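# The electrostatic formula for the quadratic bipartite matching problem with an arbitrary distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caracciolo and Sicuro predicted that the average optimal cost of matching two random sets of $N$ points is $2/N$ times the regularized trace of a Green's function. We prove a form of this prediction, with the exact prefactor, for every distribution of finite variance in every dimension. The trace is regularized by a variational principle. Up to a lower order term, the error is at most a universal constant times the change of the trace under a polylogarithmic change of the cutoff. In particular, the formula is asymptotically exact whenever the total cost converges or is asymptotic to a multiple of a power of $\ln N$. As an application, we find the critical integrability of the density, and the critical Hölder exponent of the boundary, for the planar law $E_N\sim|\Omega|\ln N/(2\pi N)$.

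---

In the *quadratic Euclidean bipartite matching problem*, red points $r_1,\dots,r_N$ and blue points $b_1,\dots,b_N$ in $\mathbb R^d$ are paired by a permutation $\pi$ that minimizes the mean square of the displacements $\mu_i=b_{\pi(i)}-r_i$. In the stochastic version the $2N$ points are independent, with a common law $\rho$. If $\rho_{\mathcal R}$ and $\rho_{\mathcal B}$ are the two empirical measures, the *average optimal cost* is

$$E_N=\mathbb E\min_\pi\frac1N\sum_{i=1}^N|b_{\pi(i)}-r_i|^2=\mathbb E\,W_2^2(\rho_{\mathcal R},\rho_{\mathcal B}).$$

Extending the ansatz of [2], Caracciolo and Sicuro [1] treated the points as opposite charges in a medium with dielectric function $\rho$. They predicted that the displacement is the electric field, and that $NE_N$ is twice the trace of the Green's function of the medium. The trace usually diverges, so they cut it off at an unspecified multiple of the nearest neighbor distance.

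The prediction has been confirmed for particular families of distributions. On the square, the order $\ln N/N$ is due to Ajtai, Komlós and Tusnády [3], and the constant to Ambrosio, Stra and Trevisan [4]. Ambrosio, Goldman and Trevisan [6] treated positive Hölder densities on Lipschitz domains, proving a conjecture of Benedetto and Caglioti [5], and asked about less regular densities and domains. Goldman, Huesmann and Otto [7] bounded the remainder by $O(\ln\ln N)$ for the semidiscrete problem on the torus. Xu [8] recently obtained the constant term for smooth planar data. Planar Gaussian samples are treated in [9], and the line in [10]. For general $\rho$, the available results concern orders of magnitude [11]. For instance, Boedihardjo [12] determines the expected $W_1$ distance up to a polylogarithmic factor.

Here we ask for which $\rho$ the electrostatic formula is exact, and how large its error can be. We assume only that the variance $\sigma^2=\int|x-\bar x|^2d\rho$ is finite and nonzero. The law may be singular, have atoms or have disconnected support. The letters $C,c$ denote positive constants which, outside the planar applications, are independent of both $\rho$ and $d$.

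At this level of generality a Green's function need not exist, so we define its trace variationally. A *trial kernel* is a bounded Borel function $G(x,y)$, of class $C^1$ in $x$, with bounded gradient. Gradients always act on $x$. Set

$$\operatorname{tr}G=\int G(y,y)\,d\rho(y)-\iint G\,d\rho\,d\rho,\qquad D(G)=\iint|\nabla G|^2d\rho\,d\rho,\qquad J(G)=2\operatorname{tr}G-D(G).$$

Let $\mathcal K_M$ be the set of trial kernels such that, for all $x,x',y$,

$$|\nabla G(x,y)-\nabla G(x',y)|\le M|x-x'|,\qquad \int|\nabla G(x,z)-\nabla G(x',z)|^2d\rho(z)\le M|x-x'|^2. \tag{1}$$

The *regularized trace* is

$$T(M)=\sup_{G\in\mathcal K_M}J(G).$$

To motivate this definition, suppose that $-\nabla\cdot(\rho\nabla G_\rho)=\delta_y-\rho$. Formally $J(G)=\operatorname{tr}G_\rho-D(G-G_\rho)$, so the unconstrained supremum is the trace of [1]. For a smooth density, the first condition in (1) cuts off the singularity of $G_\rho$ at the nearest neighbor distance of $M$ points. The second bounds, by $2M/N$, the mean square of each directional derivative of the electric field generated by the sample.

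**Theorem 1.** *Let $N\ge2$ and $C\ln^2N\le L\le N/2$, and put*

$$\Delta=T(NL)-T(N/L)+L^{-1/4}\,T(N).$$

*Then, for every $d$ and every $\rho$,*

$$\boxed{\ |NE_N-2T(N)|\le C\Delta\ } \tag{2}$$

*and*

$$NE_N\ge(2-CL^{-1/4})\,T(N/L). \tag{3}$$

*Moreover, let $G\in\mathcal K_{N/L}$ satisfy $J(G)\ge(1-L^{-1/4})T(N/L)$, and let*

$$\varphi(x)=\frac1N\sum_j\,[G(x,b_j)-G(x,r_j)]$$

*be its potential. Then the optimal displacements satisfy*

$$\mathbb E\sum_{i=1}^N|\mu_i-\nabla\varphi(r_i)|^2\le C\Delta. \tag{4}$$

The formula is therefore exact whenever it is insensitive to the cutoff. Call a positive function $a$ *flat* if $a(N')/a(N)\to1$ as $N\to\infty$, uniformly for $N\le N'\le N\ln N$. Examples are constants, powers of $\ln N$, and $\exp(\ln^\beta N)$ with $\beta<1$.

Let $\lambda_k$ be the min–max eigenvalues of the medium,

$$\lambda_k=\inf_{\dim W=k}\ \max_{f\in W\setminus\{0\}}\frac{\int|\nabla f|^2d\rho}{\operatorname{Var}_\rho f}.$$

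Here $W$ runs over spaces of bounded functions with bounded Lipschitz gradient on which $\operatorname{Var}_\rho$ is positive definite, and $\inf\emptyset=\infty$.

To define the correlation function, break ties between optimal permutations uniformly at random. Let $\mu(x)$ be the displacement of $r_1$ when that point is placed at $x$, and put $\mathcal C_N(x,y)=\mathbb E\,\mu(x)\cdot\mu(y)$.

**Corollary 2.** *For every $\rho$ the following hold.*

*(a) $NE_N\to2\sum_{k\ge1}1/\lambda_k$, whether the sum is finite or infinite.*

*(b) The sequence $NE_N$ is flat if and only if $T$ is flat. In that case $NE_N\sim2T(N)$.*

*(c) In the flat case, take $G$ as in Theorem 1 with $L=\ln^3N$. Then $\mathcal C_N$, whose trace on $L^2(\rho)$ is $E_N$, differs by $o(E_N)$ in trace norm from*

$$\frac2N\int\nabla G(x,z)\cdot\nabla G(y,z)\,d\rho(z)-\frac2N\iint\nabla G(x,z)\cdot\nabla G(y,w)\,d\rho(z)\,d\rho(w). \tag{5}$$

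Expression (5) is the correlation function proposed in [1], with the present regularization.

The proof of Theorem 1 uses no regularity theory. The lower bound tests the matching against $\varphi$, in the spirit of [4]. For the upper bound we go in the opposite direction: we take a smooth potential of the nonlinear problem, and show that its linear response to one point is an admissible trial kernel. We use four lemmas, proved in the Supplemental material.

For $m\ge2$ define the local nearest neighbor scale and its mean square,

$$\delta_m(x)=\min\{s\ge0:\rho(\bar B(x,s))\ge1/m\},\qquad Q_m=\int\delta_m^2\,d\rho.$$

Given a finite partition into cells of positive mass, let $\Pi(y,\cdot)$ be $\rho$ conditioned on the cell of $y$. Write

$$G^\Pi(x,y)=\int G(x,z)\,\Pi(y,dz),\qquad \omega_\Pi=\iint|y-z|^2\,\Pi(y,dz)\,d\rho(y).$$

The map $G\mapsto G^\Pi$ preserves $\mathcal K_M$ and is an orthogonal projection for the quadratic form $D$.

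**Lemma 1.** *Let $m,M\ge2$.*

*(i) $T$ is nondecreasing, $T(M)/M$ is nonincreasing, and $\sigma^2\le T(M)<\infty$.*

*(ii) $Q_m\le CT(m)/m$ and $Q_N\le4E_N$.*

*(iii) There is a partition into at most $m$ cells, each of mass at least $1/m$ and each with a center, such that every $x$ is within $4\delta_m(x)$ of the center of its cell. In particular $\omega_\Pi\le CQ_m$.*

*(iv) If $G\in\mathcal K_M$ and $J(G)\ge0$, then $D(G)\le4T(M)$ and $\int|\nabla G(y,y)|^2d\rho\le CMT(M)$. For every finite partition,*

$$|\operatorname{tr}G-\operatorname{tr}G^\Pi|\le C\sqrt{MT(M)\,\omega_\Pi}+M\omega_\Pi .$$

Let $\mathcal F_\Lambda$ be the set of bounded functions whose gradient is bounded and $\Lambda$-Lipschitz. The next lemma uses the regularization of Lasry and Lions [13]. It is related to the comparisons of $W_2$ with the $H^{-1}$ norm [14] and with the Zolotarev distance [15].

**Lemma 2.** *For probability measures $\nu_0,\nu_1$ of finite variance and $0<\theta\le1/4$,*

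$$(1-2\theta)W_2^2(\nu_0,\nu_1)\le\sup_{f\in\mathcal F_{1/\theta}}\Big\{2\int f\,d(\nu_1-\nu_0)-\int|\nabla f|^2d(\nu_0\wedge\nu_1)\Big\}, \tag{6}$$

$$W_2^2(\nu_0,\nu_1)\le12\sup_{f\in\mathcal F_4}\Big\{2\int f\,d(\nu_1-\nu_0)-\int|\nabla f|^2d\nu_0\Big\}. \tag{7}$$

Now fix $N,L,G,\varphi$ as in Theorem 1, and put

$$\varepsilon=L^{-1/4}\le1/34,\qquad M=N/L=\varepsilon^4N,\qquad m=\varepsilon^2N.$$

Note that $\varepsilon T(NL)\le\Delta$. Let $\Pi$ come from Lemma 1(iii). We smooth the samples with the Markov kernel $K=(1-\varepsilon)\Pi+\varepsilon\rho$, which preserves $\rho$:

$$\tilde\rho_{\mathcal R}=\rho_{\mathcal R}K=h_{\mathcal R}\,\rho,\qquad \tilde\rho_{\mathcal B}=\rho_{\mathcal B}K=h_{\mathcal B}\,\rho,\qquad h=\min(h_{\mathcal R},h_{\mathcal B})\ge\varepsilon.$$

By Lemma 1 we have $\omega_\Pi\le CT(N)/m$ and $0\le\operatorname{tr}G\le3T(M)$. Hence

$$|\operatorname{tr}G-(1-\varepsilon)\operatorname{tr}G^\Pi|\le C\varepsilon T(N),\qquad J(G^\Pi)\ge T(M)-C\varepsilon T(N). \tag{8}$$

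The linear response of a random function is its Hájek projection [16].

**Lemma 3.** *Let $\Lambda\ge1$, and let $f\in\mathcal F_\Lambda$ be chosen measurably from a finite family, as a function of the sample. Define*

$$F(x,y)=\frac12\sum_j\big(\mathbb E[f(x)\mid b_j=y]-\mathbb E[f(x)\mid r_j=y]\big).$$

*Then $\int F(x,y)\,d\rho(y)=0$, $F\in\mathcal K_{N\Lambda^2}$, and*

$$\mathbb E\int|\nabla f|^2h\,d\rho\ge(1-17\varepsilon)\frac2ND(F).$$

Call a random point *typical* if its conditional law, given the sample, is a fixed one of $\rho_{\mathcal R},\rho_{\mathcal B},\tilde\rho_{\mathcal R},\tilde\rho_{\mathcal B}$. Let

$$R(x,y)=\varphi(y)-\varphi(x)-\nabla\varphi(x)\cdot(y-x).$$

**Lemma 4.** *If $U$ and $V$ are typical, then, however they are coupled,*

$$\mathbb E|R(U,V)|\le C\varepsilon\Big(\mathbb E|V-U|^2+Q_N+\frac{\sigma^2}N\Big),\qquad N\,\mathbb E|\nabla\varphi(U)|^2\le2D(G)+C\varepsilon T(M).$$

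*Proof of Theorem 1.* Let $U,V$ be typical, and let $Z=U$ or $Z=V$. Expanding the square and applying Lemma 4 gives

$$\begin{aligned}N\,\mathbb E|V-U-\nabla\varphi(Z)|^2\le{}&(1+C\varepsilon)N\,\mathbb E|V-U|^2-2N\,\mathbb E[\varphi(V)-\varphi(U)]\\&+2D(G)+C\varepsilon\big(NQ_N+T(M)\big).\end{aligned} \tag{9}$$

By independence of the sample points,

$$\mathbb E\int\varphi\,d\rho_{\mathcal B}=\frac{\operatorname{tr}G}N,\qquad \mathbb E\int\varphi\,d\tilde\rho_{\mathcal B}=\frac{(1-\varepsilon)\operatorname{tr}G^\Pi}N. \tag{10}$$

The same formulas hold for the red measures, with the opposite sign.

*Step 1: the lower bound.* Take $(U,V)=(r_I,b_{\pi(I)})$, with $\pi$ optimal and $I$ an independent uniform index. Since $Q_N\le4E_N$, Eqs. (9) and (10) give

$$0\le\mathbb E\sum_i|\mu_i-\nabla\varphi(r_i)|^2\le(1+C\varepsilon)NE_N-2J(G)+C\varepsilon T(M). \tag{11}$$

This proves (3), and with it the lower bound in (2). It also shows that (4) follows from the upper bound in (2).

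*Step 2: matching the smoothed samples.* Put $\tilde E=\mathbb E\,W_2^2(\tilde\rho_{\mathcal R},\tilde\rho_{\mathcal B})$, and apply (6) with $\theta=\varepsilon$.

For each $k$, the functions of $\mathcal F_\Lambda$ with $|f|+|\nabla f|\le k$ form a separable set for local $C^1$ convergence. The suprema in (6) and (7) can therefore be taken over a fixed countable family containing $0$. By monotone convergence, it suffices to bound their expectations for $f$ as in Lemma 3.

For such an $f$,

$$\mathbb E\int f\,d(\tilde\rho_{\mathcal B}-\tilde\rho_{\mathcal R})=\frac2N(1-\varepsilon)\operatorname{tr}F^\Pi.$$

Put $a=1-\varepsilon$ and $b=1-17\varepsilon$. Since $D(F)\ge D(F^\Pi)$,

$$2a\operatorname{tr}F^\Pi-bD(F)\le\frac{a^2}b\,J\Big(\frac baF^\Pi\Big)\le\frac{a^2}b\,T(N/\varepsilon^2).$$

Lemma 3 now yields

$$N\tilde E\le(2+C\varepsilon)T(NL)\le2T(N)+C\Delta. \tag{12}$$

*Step 3: the cost of smoothing.* Put $S=\mathbb E\,W_2^2(\tilde\rho_{\mathcal B},\rho_{\mathcal B})$. Apply (7) with $\nu_0=\tilde\rho_{\mathcal B}$ and $\nu_1=\rho_{\mathcal B}$, so that $f$ depends only on the blue points. With $H=F-F^\Pi$,

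$$\mathbb E\int f\,d(\rho_{\mathcal B}-\tilde\rho_{\mathcal B})=\frac2N\big(\operatorname{tr}H+\varepsilon\operatorname{tr}F^\Pi\big),\qquad \mathbb E\int|\nabla f|^2d\tilde\rho_{\mathcal B}\ge\frac{D(H)+D(F^\Pi)}N.$$

It follows that

$$NS\le24\sup_f\big[2J(H/2)+\varepsilon J(F^\Pi)\big].$$

The second term is at most $\varepsilon T(16N)\le\Delta$. For the first, $H$ is $D$-orthogonal to $G^\Pi$, and $G^\Pi+H/2\in\mathcal K_{17N}$. Therefore

$$J(G^\Pi)+J(H/2)=J(G^\Pi+H/2)\le T(NL).$$

By (8), $J(H/2)\le C\Delta$. We conclude that

$$NS\le C\Delta. \tag{13}$$

The same bound holds for the red points.

*Step 4: near orthogonality of the two displacements.* The triangle inequality would leave an error of order $\sqrt{T\Delta}$. We show that the cross terms are smaller. For smooth data, a cancellation of this kind is central to [8].

Conditionally on the sample, glue optimal couplings along $\rho_{\mathcal R},\tilde\rho_{\mathcal R},\tilde\rho_{\mathcal B},\rho_{\mathcal B}$. This gives typical points $U,\tilde U,\tilde V,V$. Put $\tilde\mu=\tilde V-\tilde U$. Apply (9) to $(\tilde U,\tilde V)$, using (8), (10), (12) and $NQ_N\le CT(N)$. The result is

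$$N\,\mathbb E|\tilde\mu-\nabla\varphi(Z)|^2\le C\Delta,\qquad Z=\tilde U,\ \tilde V. \tag{14}$$

Now write

$$\tilde\mu\cdot(V-\tilde V)=(\tilde\mu-\nabla\varphi(\tilde V))\cdot(V-\tilde V)+[\varphi(V)-\varphi(\tilde V)]-R(\tilde V,V).$$

Each of the three terms has expectation $O(\Delta/N)$. For the first, use (13), (14) and Cauchy–Schwarz. For the second, use (8) and (10). For the third, use Lemma 4 and (13).

The same argument applies to $\tilde\mu\cdot(\tilde U-U)$. Since $(U,V)$ couples the two empirical measures,

$$E_N\le\mathbb E|V-U|^2\le\tilde E+C\Delta/N+4S.$$

Equations (12) and (13) complete the proof. ∎

*Matching problem on the interval.* Let $\rho$ have a continuous positive density $\varrho$ on an open interval, with distribution function $\Phi$. Then $\sum1/\lambda_k$ is the squared Hilbert–Schmidt norm of the map $f'\mapsto f-\int f\,d\rho$ on $L^2(\rho)$, which equals $\int\Phi(1-\Phi)/\varrho\,dx$. This is the integral found in [1]. Bobkov and Ledoux [10] showed that it is finite exactly when $E_N=O(1/N)$. Corollary 2(a) extends this criterion to all distributions in all dimensions, and gives the limit.

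*Matching problem in the plane.* Let $d=2$. Let $\varrho$ be the density of the absolutely continuous part of $\rho$, and let $A$ be the area of $\{\varrho>0\}$. The expected law is

$$\lim_{N\to\infty}\frac{NE_N}{\ln N}=\frac A{2\pi}. \tag{15}$$

The next theorem locates the thresholds of regularity for (15), in answer to the question raised in [6].

**Theorem 3.**

*(a) For every planar $\rho$, $\ \liminf NE_N/\ln N\ge A/2\pi$.*

*(b) The law (15) holds if $\rho$ has compact support, $A>0$, $\lambda_1>0$ and $\liminf\lambda_k/k\ge4\pi/A$. In particular, it holds for the uniform distribution on a bounded connected domain whose boundary is Hölder of exponent $\alpha>1/2$.*

*(c) The law (15) holds if $\rho=\varrho\,dx$ on a bounded connected Lipschitz domain $\Omega$, with $\varrho\in L^p(\Omega)$, $1/\varrho\in L^q(\Omega)$ and $1/p+1/q\le1$. If $\varrho$ is Hölder continuous and bounded away from zero, then*

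$$NE_N=\frac{|\Omega|}{2\pi}\ln N+O(\ln\ln N).$$

*(d) Both thresholds are sharp. For each $\alpha<1/2$ there is an $\alpha$-Hölder domain whose uniform distribution satisfies $NE_N\ge cN^\gamma$ for some $\gamma>0$. For each $p\in[1,\infty]$ and $q>0$ with $1/p+1/q>1$, there is a density on the square with $\varrho\in L^p$, $1/\varrho\in L^q$ and the same polynomial growth.*

For example, (15) holds on a Lipschitz domain for every measurable density bounded away from zero.

*Conclusions.* With the cutoff (1), the electrostatic formula can be tested on any distribution, and its dependence on the cutoff bounds its error. In the flat regime it gives the leading constant of the cost, the displacement in mean square, and the correlation function in trace norm.

The result has limits. When $T$ grows like a power, as for smooth densities in $d\ge3$, it determines $E_N$ only up to logarithmic factors. For smooth planar data, the expansion in [8] is more precise than (2). We do not claim that the window $L\ge C\ln^2N$ is optimal, and we leave open what happens when $T$ is slowly varying but not flat.

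## Supplemental material

### Properties of the regularized trace (Lemma 1)

(i) Monotonicity is clear. If $t\ge1$ and $G\in\mathcal K_{tM}$, then $G/t\in\mathcal K_M$ and $J(G/t)\ge J(G)/t$. Thus $T(tM)\le tT(M)$.

By Taylor's formula,

$$\operatorname{tr}G=\iint[G(y,y)-G(x,y)]\,d\rho\,d\rho\le\sigma\sqrt{2D(G)}+M\sigma^2,$$

so $T(M)$ is finite.

For the lower bound, assume $\bar x=0$ and take $G(x,y)=(1+|x|^2/s^2)^{-1/2}\,x\cdot y\,\mathbf 1_{|y|\le k}$. This kernel lies in $\mathcal K_M$ for large $s$. Letting $s\to\infty$ and then $k\to\infty$ gives $J(G)\to\sigma^2$.

(ii) The function $\delta=\delta_m$ is $1$-Lipschitz, and each open ball $B(x,\delta(x))$ has mass at most $1/m$. Let $\chi(z)=(1-4|z|^2)_+^2$ and $A_k=\{1/k\le\delta\le k\}$. Define

$$H(x,y)=m\,\delta(y)^2\,\chi\Big(\frac{x-y}{\delta(y)}\Big)\mathbf 1_{A_k}(y).$$

If $|x-y|<\delta(y)/2$, then $|x-y|<\delta(x)$. Hence, with either variable fixed, $H$ and $\nabla H$ vanish outside a set of mass at most $1/m$ in the other. As $\nabla H$ is $Cm$-Lipschitz in $x$, it follows that $H\in\mathcal K_{Cm}$ and

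$$\operatorname{tr}H\ge\frac m2\int_{A_k}\delta^2d\rho,\qquad D(H)\le Cm\int_{A_k}\delta^2d\rho.$$

Testing $T(m)$ with a small constant multiple of $H$, and letting $k\to\infty$, gives $T(m)\ge c\,mQ_m$.

Given $r_i$, the ball $B(r_i,\delta_N(r_i))$ contains no blue point with probability at least $(1-1/N)^N\ge1/4$. This gives $Q_N\le4E_N$.

(iii) We use a greedy selection of the kind introduced by Mettu and Plaxton [17]. The first centers are the atoms of mass at least $1/m$. Call $x$ *covered* if some center lies within $4\delta(x)$ of it.

If uncovered points exist, the infimum of $\delta$ over them is positive. Otherwise, by tightness, a sequence of uncovered points $x_n$ with $\delta(x_n)\to0$ converges to one of the initial atoms. A small punctured neighborhood of this atom has mass less than $1/m$. So $\bar B(x_n,\delta(x_n))$ eventually contains the atom, a contradiction.

Add as a new center an uncovered point where $\delta$ is at most twice this infimum, and repeat. If $z$ was chosen before $z'$, then

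$$|z-z'|>4\delta(z')\ge2\max(\delta(z),\delta(z')).$$

Each ball $\bar B(z,\delta(z))$ therefore lies inside the Voronoi cell of $z$. These balls have mass at least $1/m$, so the procedure stops with at most $m$ centers. The Voronoi partition has the required properties.

(iv) If $J(G)\ge0$, then $T(M)\ge J(G/2)\ge D(G)/4$. Averaging the first condition in (1) over $x\in\bar B(y,\delta_M(y))$ gives

$$|\nabla G(y,y)|^2\le2M\int|\nabla G(x,y)|^2d\rho(x)+2M^2\delta_M(y)^2.$$

Integrate in $y$ and use (ii) to obtain the second bound.

Finally, let $y$ have law $\rho$ and let $y'$ have conditional law $\Pi(y,\cdot)$. The pair is exchangeable, so

$$\operatorname{tr}G-\operatorname{tr}G^\Pi=\mathbb E[G(y,y)-G(y',y)].$$

The integrand is at most $|\nabla G(y,y)||y-y'|+M|y-y'|^2/2$ in absolute value. Cauchy–Schwarz concludes the proof. ∎

### Construction of smooth potentials (Lemma 2)

For a bounded Lipschitz function $u$, put $u_t(x)=\inf_z[u(z)+|x-z|^2/2t]$. By Kantorovich duality,

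$$\tfrac12W_2^2(\nu_0,\nu_1)=\sup_u\Big(\int u_1\,d\nu_1-\int u\,d\nu_0\Big).$$

For $\theta\le t\le1-\theta$ define

$$\psi_t(x)=\sup_w\Big[u_{t+\theta}(w)-\frac{|w-x|^2}{2\theta}\Big].$$

These functions are uniformly bounded and uniformly Lipschitz, and $\psi_t+|x|^2/2\theta$ is convex.

Also, $\psi_t-|x|^2/2t$ is concave. Indeed, it is the supremum over $w$ of

$$\Big[u_{t+\theta}(w)-\frac{|w|^2}{2(t+\theta)}\Big]+\Big[\frac{|w|^2}{2(t+\theta)}-\frac{|w-x|^2}{2\theta}-\frac{|x|^2}{2t}\Big],$$

and both brackets are jointly concave in $(x,w)$. Hence $\psi_t\in\mathcal F_{1/\theta}$.

The inequality $u_{t+s}(x)\le u_t(x')+|x-x'|^2/2s$ implies $u_{t+\theta}\le\psi_t\le u_t$. By translation it also passes to $\psi$. In particular $\psi_t(x)$ is nonincreasing in $t$. Choosing $x'=x-s\nabla\psi_t(x)$ and letting $s\to0$ gives $\partial_t\psi_t(x)\le-\frac12|\nabla\psi_t(x)|^2$ for almost every $t$.

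Put $\tau=1-2\theta$ and $f=\int_\theta^{1-\theta}\psi_t\,dt\in\mathcal F_{1/\theta}$. At every point,

$$u_1\le f/\tau\le u,\qquad u-u_1\ge\psi_\theta-\psi_{1-\theta}\ge\frac{|\nabla f|^2}{2\tau}.$$

Consequently

$$\begin{aligned}\int u_1d\nu_1-\int u\,d\nu_0&=\frac1\tau\int f\,d(\nu_1-\nu_0)-\int\Big(\frac f\tau-u_1\Big)d\nu_1-\int\Big(u-\frac f\tau\Big)d\nu_0\\&\le\frac1\tau\int f\,d(\nu_1-\nu_0)-\frac1{2\tau}\int|\nabla f|^2d(\nu_0\wedge\nu_1).\end{aligned}$$

This proves (6).

For (7), let $\nu=(\nu_0+\nu_1)/2$. Convexity gives $W_2(\nu,\nu_1)\le W_2(\nu_0,\nu_1)/\sqrt2$. By the triangle inequality, $W_2^2(\nu_0,\nu_1)\le12W_2^2(\nu_0,\nu)$. Now apply (6) to $\nu_0,\nu$ with $\theta=1/4$, and use $\nu_0\wedge\nu\ge\nu_0/2$. ∎

### Evaluation of the linear response (Lemma 3)

Conditional expectations are obtained by integrating out the other points. Thus $F$ is a trial kernel, it is centered in $y$, and $\nabla F$ is $N\Lambda$-Lipschitz in $x$.

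For $g\in L^2(\rho)$ put $\xi(g)=\int g\,d(\rho_{\mathcal B}-\rho_{\mathcal R})$. Then

$$\mathbb E[\nabla f(x)\,\xi(g)]=\frac2N\int\nabla F(x,y)g(y)\,d\rho(y),\qquad \mathbb E[\xi(g)\xi(g')]=\frac2N\operatorname{Cov}_\rho(g,g').$$

So $v(x)=\xi(\nabla F(x,\cdot))$ is the componentwise orthogonal projection of $\nabla f(x)$ on the variables $\xi(g)$. Projecting $\nabla f(x)-\nabla f(x')$ gives the second condition in (1), with constant $N\Lambda^2/2$.

Fix $x$. We have $v=\sum_jv_j$ and $h_{\mathcal R}-1=\sum_jw_j$, where $(v_j,w_j)$ is centered and depends only on $(r_j,b_j)$. Cells have mass at least $1/m$, so $|w_j|\le\varepsilon^2$ and $\sum_j\mathbb Ew_j^2\le\varepsilon^2$. Hence

$$\begin{aligned}\mathbb E|v|^2(h_{\mathcal R}-1)^2&=\sum_j\mathbb E|v_j|^2w_j^2+\sum_{i\ne j}\mathbb E|v_i|^2\,\mathbb Ew_j^2+2\sum_{i\ne j}\mathbb E[v_iw_i]\cdot\mathbb E[v_jw_j]\\&\le4\varepsilon^2\,\mathbb E|v|^2.\end{aligned}$$

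The same holds for $h_{\mathcal B}$. Since $h\ge\varepsilon$,

$$\frac1h=2-h+\frac{(1-h)^2}h\le1+\varepsilon+\frac2\varepsilon(1-h)^2.$$

Thus $\mathbb E[|v|^2/h]\le(1+17\varepsilon)\mathbb E|v|^2$.

Finally, $|\nabla f|^2h\ge2\nabla f\cdot v-|v|^2/h$ and $\mathbb E\,\nabla f\cdot v=\mathbb E|v|^2$. The lemma follows on integrating in $x$, because $\int\mathbb E|v|^2d\rho=2D(F)/N$. ∎

### Linearization along an arbitrary coupling (Lemma 4)

The potential $\varphi$ is symmetric in the pairs $(r_j,b_j)$. To compute the joint law of $\varphi$ and one typical point $U$, we may therefore assume that $U$ equals $r_1$ or $b_1$, or is obtained from one of them by $K$. Then $U$ has law $\rho$, and $(U,r_1,b_1)$ is independent of the other pairs. It follows that

$$\mathbb E|\nabla\varphi(U)|^2\le\frac2ND(G)+\frac1{N^2}\,\mathbb E|\nabla G(U,b_1)-\nabla G(U,r_1)|^2.$$

By (1) and Lemma 1,

$$\mathbb E|\nabla G(U,b_1)-\nabla G(U,r_1)|^2\le C\Big(D(G)+\int|\nabla G(y,y)|^2d\rho+M^2\omega_\Pi\Big)\le CMT(M). \tag{16}$$

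Here we used $\omega_\Pi\le CT(m)/m\le CT(M)/M$. This proves the second assertion.

For $x\ne x'$, let $\Lambda(x,x')$ be the norm of the vector

$$\Big(\frac{R(x,x')}{|x-x'|^2},\ \frac{\nabla\varphi(x)-\nabla\varphi(x')}{|x-x'|}\Big),$$

and put $\Lambda(x,x)=0$. By (1) and the integral form of the Taylor remainder, this vector is a sum of $N$ independent centered vectors. Each has norm at most $CM/N=C\varepsilon^4$, and their second moments sum to at most $C\varepsilon^4$.

We use Bernstein's inequality in Hilbert space [18]. If $Z_j$ are independent and centered, with $|Z_j|\le a$ and $\sum\mathbb E|Z_j|^2\le s^2$, then

$$\mathbb P\Big(\Big|\sum Z_j\Big|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2s^2+2at}\Big).$$

Take the partition of Lemma 1(iii) with $N$ in place of $m$, and let $\hat x$ be the center of the cell of $x$. Let $\Lambda^*$ be the maximum of $\Lambda$ over the at most $N^2$ pairs of centers. Conditioning on $(U,r_1,b_1)$ affects only one summand, and $\varepsilon^{-2}\ge\ln N$. Therefore

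$$\mathbb P(\Lambda^*>C\varepsilon\mid U)\le N^{-3},\qquad \Lambda^*\le CM,\qquad \mathbb E[\Lambda(\hat U,U)^2\mid U]\le C\varepsilon^4. \tag{17}$$

The same bounds hold with $V$ in place of $U$.

We have the identity

$$\begin{aligned}R(U,V)={}&R(\hat U,\hat V)+R(\hat V,V)-R(\hat U,U)\\&+(\nabla\varphi(\hat V)-\nabla\varphi(\hat U))\cdot(V-\hat V)+(\nabla\varphi(\hat U)-\nabla\varphi(U))\cdot(V-U).\end{aligned}$$

Put $a=|U-\hat U|$, $a'=|V-\hat V|$ and $\ell=|V-U|+a+a'$. Then

$$|R(U,V)|\le2\Lambda^*\ell^2+\Lambda(\hat U,U)\,a\ell+\Lambda(\hat V,V)\,a'\ell .$$

Since $\mathbb Ea^2=\mathbb Ea'^2\le16Q_N$, Cauchy–Schwarz and (17) bound the expectation of the last two terms by $C\varepsilon(\mathbb E|V-U|^2+Q_N)$. The first term obeys the same bound on the event $\{\Lambda^*\le C\varepsilon\}$.

On the complementary event, use

$$\ell^2\le4(|U-\bar x|^2+a^2)+4(|V-\bar x|^2+a'^2),$$

and condition on $U$ and on $V$ respectively. The contribution is at most $CMN^{-3}(\sigma^2+Q_N)$. This proves the first assertion. ∎

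### Asymptotics of the cost and of the correlation function (Corollary 2)

(a) Take $L=\ln^3N$. If $T(\infty)<\infty$, then $\Delta\to0$ and (2) gives $NE_N\to2T(\infty)$. If $T(\infty)=\infty$, the same conclusion follows from (3). It remains to identify $T(\infty)$.

Fix $\eta>0$ and $n$ with $\lambda_n<\infty$. From nearly optimal spaces of dimensions $1,\dots,n$, choose successively uncorrelated functions $e_k$ of unit variance with $\int|\nabla e_k|^2d\rho\le\lambda_k+\eta$, and center them. The kernel $\sum_{k\le n}e_k(x)e_k(y)/(\lambda_k+\eta)$ belongs to some $\mathcal K_M$ and has $J\ge\sum_{k\le n}1/(\lambda_k+\eta)$. Hence $T(\infty)\ge\sum1/\lambda_k$.

Conversely, we claim that for a partition into $n+1$ cells and any $G\in\mathcal K_M$,

$$J(G^\Pi)\le\sum_{k\le n}1/\lambda_k. \tag{18}$$

We may assume $\lambda_1>0$. Write $G^\Pi=\sum_{k=0}^nf_k(x)g_k(y)$, with $g_k$ orthonormal in $L^2(\rho)$ and $g_0=1$. On the span of $f_1,\dots,f_n$, modulo functions of zero energy, choose a basis $(e_i)$ that is orthonormal for the energy and uncorrelated, with decreasing variances. By the min–max definition, $\operatorname{Var}_\rho e_i\le1/\lambda_i$. Completing the square and using Bessel's inequality,

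$$J(G^\Pi)\le\sum_{k\ge1}\Big[2\operatorname{Cov}_\rho(f_k,g_k)-\int|\nabla f_k|^2d\rho\Big]\le\sum_{k\ge1}\sum_i\operatorname{Cov}_\rho(e_i,g_k)^2\le\sum_i\operatorname{Var}_\rho e_i.$$

This is (18). Choosing partitions with $\omega_\Pi\to0$ and applying Lemma 1(iv) gives $T(\infty)\le\sum1/\lambda_k$.

(b) By iteration, a flat function is asymptotically constant on $[N/\ln^kN,\,N\ln^kN]$ for each fixed $k$. If $T$ is flat, then $\Delta=o(T(N))$ for $L=\ln^3N$. So $NE_N\sim2T(N)$, and $NE_N$ is flat.

Conversely, suppose that $NE_N$ is flat, and put $L=\lceil\ln^3N\rceil$. Applying (3) with $NL$ points gives $2T(N)\le(1+o(1))NE_N$.

For the reverse inequality, fix $k$ and put $N_j=\lfloor NL^{-2k}\rfloor L^{2j-1}$ for $1\le j\le k$. The intervals $[N_j/L,N_jL]$ are adjacent and lie below $N$. On one of them, $T$ increases by at most $T(N)/k$. For this $j$, Eq. (2) gives

$$N_jE_{N_j}\le(2+C/k+o(1))\,T(N).$$

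By flatness $N_jE_{N_j}\sim NE_N$. Since $k$ is arbitrary, $NE_N\sim2T(N)$, and so $T$ is flat.

(c) Let $\varphi'$ be $\varphi$ with the first pair omitted. By symmetry, (4) and (16),

$$\mathbb E\int|\mu-\nabla\varphi'|^2d\rho\le C\Delta/N=o(E_N).$$

The correlation kernel of $\nabla\varphi'$ is $(1-1/N)$ times (5). For two random fields $a,b$, the difference of their correlation kernels has trace norm at most $\|a-b\|(\|a\|+\|b\|)$, where $\|a\|^2=\mathbb E\int|a|^2d\rho$. The claim follows. ∎

### Evaluation of the trace in the plane (Theorem 3)

Constants may now depend on $\rho$. By (3) and Corollary 2(b), it suffices to estimate $T$. In particular, (15) follows from $T(M)\sim\frac A{4\pi}\ln M$.

(a) For $0<\ell<s$, let $\Gamma$ be the radial function supported in $\bar B(0,2s)$ with

$$-2\pi\Gamma'(t)=\begin{cases}t/\ell^2,&0\le t\le\ell,\\ 1/t,&\ell\le t\le s,\\ (2s-t)/s^2,&s\le t\le2s.\end{cases}$$

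Then $\Gamma(0)=\frac1{2\pi}(1+\ln\frac s\ell)$ and $\int\Gamma\,dx\le Cs^2$. Moreover,

$$|\nabla\Gamma(z)|\le\frac{\mathbf 1_{|z|\le2s}}{2\pi\max(|z|,\ell)},\qquad |\nabla^2\Gamma(z)|\le\frac C{\max(|z|,\ell)^2}.$$

Let $\Sigma$ be a bounded Borel set, null for the singular part of $\rho$, on which

$$\eta\le\varrho(y)\le1/\eta,\qquad \rho(\bar B(y,t))\le(1+\eta)\varrho(y)\pi t^2\quad\text{for all }t\le2s.$$

By Lebesgue's differentiation theorem, $|\Sigma|$ can be made to approach $A$ by taking $\eta$, and then $s$, small. Put

$$G(x,y)=\mathbf 1_\Sigma(y)\,\Gamma(x-y)/\varrho(y).$$

Both $\|\nabla^2\Gamma\|_\infty$ and $\|\nabla^2\Gamma\|_2^2$ are at most $C\ell^{-2}$. So $G\in\mathcal K_M$ with $M=C/(\eta\ell^2)$.

The function $\Gamma$ and the majorant of $|\nabla\Gamma|^2$ are radially nonincreasing. Their $\rho$-integrals around $y\in\Sigma$ are therefore at most $(1+\eta)\varrho(y)$ times their Lebesgue integrals. As $\ell\to0$ we obtain

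$$J(G)\ge(1-\eta)\frac{|\Sigma|}{2\pi}\ln\frac1\ell-O(1).$$

Hence $\liminf T(M)/\ln M\ge A/4\pi$, which proves (a).

If $\varrho$ is $\beta$-Hölder and bounded away from zero on $\Omega$, take $\Sigma=\Omega$ and $s=1$. Using $\varrho(x)\le(1+C|x-y|^\beta)\varrho(y)$ in the same computation gives

$$T(M)\ge\frac{|\Omega|}{4\pi}\ln M-C. \tag{19}$$

(b) A square grid gives a partition with at most $CM$ cells and $\omega_\Pi\le1/M$. By Lemma 1(iv) and (18),

$$T(M)\le\sum_{k\le CM}\frac1{\lambda_k}+C\sqrt{T(M)}+C.$$

The hypothesis gives $\limsup T(M)/\ln M\le A/4\pi$, and (15) follows.

Netrusov and Safarov [19] proved that the Neumann eigenvalues of a bounded planar domain with $\alpha$-Hölder boundary, $\alpha>1/2$, are asymptotic to $4\pi k/|\Omega|$. On a connected domain only the first of them vanishes. Our $\lambda_k$ are defined with fewer test functions, so they are at least the nonzero Neumann eigenvalues. The hypothesis of (b) is thus satisfied.

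(c) Write $f_\Omega$ for the Lebesgue average of $f$. On a bounded connected Lipschitz domain, every $C^1$ function satisfies [20]

$$|f(y)-f_\Omega|\le C\int_\Omega\frac{|\nabla f(x)|}{|x-y|}\,dx.$$

Let $s(y)=\operatorname{dist}(y,\partial\Omega)$ and $B=B(y,s(y))$. Integration along rays gives $|f(y)-f_B|\le\int_B|\nabla f|/(2\pi|x-y|)\,dx$. Averaging the displayed inequality over $B$ bounds $|f_B-f_\Omega|$. Together these give

$$|f(y)-f_\Omega|\le\int_\Omega k_0(x,y)|\nabla f(x)|\,dx,\qquad k_0=\frac1{2\pi|x-y|}+\frac C{|x-y|+s(y)}.$$

Suppose that $\nabla f$ is $2M$-Lipschitz, and let $\ell=M^{-1/2}$. The set $\Omega\cap B(y,\ell)$ has area at least $c\ell^2$. Its contribution to the integral is therefore at most $C\ell^{-1}\int_{\Omega\cap B(y,\ell)}|\nabla f|+C$. At the price of an additive constant, we may thus replace $k_0$ by the kernel $k$ equal to $k_0$ for $|x-y|>\ell$ and to $C/\ell$ otherwise.

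Given $G\in\mathcal K_M$, subtract $\int G(x,y)\,d\rho(y)$ from it. This preserves the trace, does not increase $D$, and leaves $\nabla G$ $2M$-Lipschitz. After this centering,

$$\operatorname{tr}G=\int\big[G(y,y)-G(\cdot,y)_\Omega\big]\,d\rho(y).$$

Using $2k|\nabla G|-\varrho(x)|\nabla G|^2\le k^2/\varrho(x)$, we find

$$T(M)\le C+\iint_{\Omega\times\Omega}k(x,y)^2\,\frac{\varrho(y)}{\varrho(x)}\,dx\,dy.$$

Put $w_z(y)=\varrho(y)/\varrho(y+z)$ if $y$ and $y+z$ lie in $\Omega$, and $w_z(y)=0$ otherwise. Hölder's inequality gives $\|w_z\|_1\le C$. Also, $w_z\to\mathbf 1_\Omega$ in $L^1$ as $z\to0$. This follows from the continuity of translations in $L^q$ when $q<\infty$, and from dominated convergence in measure when $q=\infty$. Hence

$$\Psi(z)=\int w_z(y)\Big[\frac1{4\pi^2}+\frac{C|z|}{|z|+s(y)}\Big]dy$$

is bounded and tends to $|\Omega|/4\pi^2$ as $z\to0$. We conclude that

$$T(M)\le C+\int_{\ell<|z|<\operatorname{diam}\Omega}\frac{\Psi(z)}{|z|^2}\,dz=\Big(\frac{|\Omega|}{4\pi}+o(1)\Big)\ln M.$$

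With (a), this proves (15).

In the Hölder case, $\int_\Omega s^{-1/2}\,dy<\infty$ gives $\Psi(z)\le|\Omega|/4\pi^2+C|z|^{\min(\beta,1/2)}$. Together with (19), this yields $T(M)=\frac{|\Omega|}{4\pi}\ln M+O(1)$. Taking $L=\ln^4N$ in Theorem 1 gives $\Delta=O(\ln\ln N)$.

(d) Suppose that $\Sigma_1,\dots,\Sigma_n$ are disjoint sets of mass $w$. Suppose also that there are functions $f_j\in\mathcal F_\Lambda$ with

$$f_j=1\text{ on }\Sigma_j,\qquad \int f_j\,d\rho\le\tfrac12,\qquad \int|\nabla f_j|^2d\rho\le\kappa.$$

Then the kernel $G=(2\kappa)^{-1}\sum_jf_j(x)\mathbf 1_{\Sigma_j}(y)$ satisfies

$$J(G)\ge\frac{nw}{4\kappa},\qquad G\in\mathcal K_M\ \text{ for }M=(1+\Lambda/\kappa)^2.$$

In each example below we give such data for every small $t=2^{-k}$, with $\Lambda/\kappa\le t^{-C}$ and $nw/\kappa\ge t^{-c}$. Then $T$ grows at least like a power, and by (3) so does $NE_N$.

*The domain.* Attach disjoint isosceles triangular teeth to the middle half of the upper side of a unit square. For each large $k$, use $n=\lfloor2^k/k^2\rfloor$ teeth of base $t$ and height $t^\alpha$. The resulting boundary is $\alpha$-Hölder.

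For each tooth take $f_j=\chi(x_1)\zeta(x_2)$. Here $\chi$ is a smooth cutoff, equal to $1$ on the middle half of the base and to $0$ off the base. The function $\zeta$ rises smoothly from $0$ at half the height of the tooth to $1$ at three quarters of its height. Let $\Sigma_j$ be the part of the tooth above that level.

Inside the domain, $\chi=1$ on the part of the tooth where $\zeta\ne0$, so $|\nabla f_j|\le Ct^{-\alpha}$. We can thus take $w\asymp t^{1+\alpha}$, $\kappa\asymp t^{1-\alpha}$ and $\Lambda\asymp t^{-2}$. This gives $nw/\kappa\asymp t^{2\alpha-1}/k^2$, as required for $\alpha<1/2$.

*The density.* Choose $a\ge0$ and $b>0$ with $a+b>1$, $bq<1$ and $ap<1$, taking $a=0$ if $p=\infty$. Place disjoint discs in the square, one of radius $2t$ for each large $k$. Let $\varrho$ be proportional to $t^{-2a}$ on the concentric disc of radius $t$, to $t^{2b}$ on the surrounding annulus, and to $1$ elsewhere. Then $\varrho\in L^p$ and $1/\varrho\in L^q$.

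Take $n=1$, and let $f_1$ fall smoothly from $1$ to $0$ across the annulus. Then $w\asymp t^{2-2a}$, $\kappa\asymp t^{2b}$ and $\Lambda\asymp t^{-2}$. Hence $w/\kappa\asymp t^{-2(a+b-1)}$, as required. ∎
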